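\documentclass[10pt,leqno]{amsart}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\def\Card{\mathop{\rm Card}\nolimits}
\def\Char{\mathop{\rm Char}\nolimits}
\def\Var{\mathop{\rm Var}\nolimits}
\def\Cov{\mathop{\rm Cov}\nolimits}
\def\osc{\mathop{\rm osc}\nolimits}
\def\E{\mathop{\mathcal E}\nolimits}
\def\d{{\mathrm{d}}}

\begin{document}

\title[The Best Unbiased Estimator with Revealed Masses]{The Best Unbiased Estimator for Sampling with Revealed Masses and its Distance from the Self-Consistent Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $N\geq2$ independent draws from a discrete distribution whose unnormalized mass is revealed at each sampled point.
Braams proposed Rao-Blackwellization and self-consistent inverse probability weighting for this setting and left the choice between them open.
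We show that exact Rao-Blackwellization is optimal, for every convex loss, among estimators that are unbiased for all mass functions (the support being unknown).
This holds for averages of bounded functions and for the reciprocal of the partition function.
On every sample with a repeated draw, the resulting estimate of the partition function solves the Poisson self-consistency equation to within $2/(e^2-1)=0.313\ldots$ of one draw, and this constant is sharp.
Hence, on every sample, the self-consistent average of a function with values in $[0,1]$ is within $0.314/N$ of the best unbiased estimate, or within $1/N$ if fixed-$N$ inclusion probabilities are used.

We then give an explicit formula for the least variance of such an unbiased estimator of an average.
For functions with values in $[0,1]$ its error is $O(N^{-2})$, uniformly over all discrete distributions.
\end{abstract}

\maketitle

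\section*{Introduction}

Let $D$ be a finite or countable set carrying masses $p_i\geq0$ with total $0<Z<\infty$.
We draw $N\geq2$ points independently from $p/Z$ and learn the mass of each point drawn.
Let $S$ be the set of distinct sampled points and let $c_i$ be the number of times that $i$ is drawn.
The quantities of interest are the partition function $Z$ and averages $\bar f=Z^{-1}\sum_ip_if_i$ of bounded functions $f$.

Braams \cite{Bra25,Bra26} describes two ways to use the revealed masses.
Rao-Blackwellization replaces each count by $v_i=\E(c_i\mid S)$, which requires a dynamic programming computation.
Self-consistent inverse probability weighting takes the solution $Z'$ of the single equation
\begin{equation}\label{eq:sc}
  \sum_{i\in S}\frac{Np_i/Z'}{1-e^{-Np_i/Z'}}=N
\end{equation}
as the estimate of $Z$, and it uses the terms of this sum in place of the counts.
In \cite{Bra26} the two methods are connected by a leading-order saddle point argument without an error bound, and it is left open whether the first is ever to be preferred.
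We ask: \emph{is there a best unbiased way to use the revealed masses, and how much can be lost by solving Eq.~\ref{eq:sc} instead?}

The answer has three parts.
First, among estimators that are unbiased for every $p$, zero masses allowed, there is a best one for $\bar f$ and a best one, $1/Z_*$, for $1/Z$.
Second, for any sample with a repeated draw, the left side of Eq.~\ref{eq:sc} at $Z'=Z_*$ lies between $N$ and $N+\kappa$, where
\[
  \kappa=\frac2{e^2-1}=0.3130\ldots
\]
is the best possible constant.
It follows that the exact weights are obtained from the self-consistent ones by moving less than a third of one draw in total, however large the sample and however uneven the masses.
Third, this comparison yields the variance of the best unbiased estimator of $\bar f$, for $f$ with values in $[0,1]$, up to $O(N^{-2})$ with an absolute constant.

We end the introduction with earlier work.
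Conditioning on the distinct units goes back to Basu \cite{Bas58} and Raj and Khamis \cite{RK58}, and Pathak \cite{Pat62} developed it for unequal probabilities.
For equal probabilities a simple variance formula is in \cite{KS70}, and the use of ratios of Stirling numbers as best unbiased estimators is classical \cite{Dar58,Har68}.
Heitzig \cite{Hei23} studies inverse probability weighting when the normalized probabilities are revealed.
For unknown $Z$, Braams \cite{Bra25} compares the diagonal terms of its covariance with those of plain Monte Carlo and notes that the effect of estimating $Z$ is not covered.
The sample complexity of estimating $Z$ is studied in the worst case by Beretta and T\v{e}tek \cite{BT21} and instance by instance in \cite{BMP26}; our results are of a different kind.

The comparison of conditioned variables with exponentially tilted ones is known as equivalence of ensembles; see \cite{DF88} and, for log-concave variables, \cite{CF26}.
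H\'ajek's analysis of rejective sampling \cite{Haj64} is the closest analogue in survey sampling.
Those results are asymptotic or need regularity conditions.
Our bound is closer in spirit to Darroch's theorem \cite{Dar64} that the mean and the mode of a sum of independent Bernoulli variables differ by at most one.

\section*{Outline}

Part 1 identifies the best unbiased estimators and compares them, sample by sample, with the three self-consistent estimators of \cite{Bra26}.
The main result there is Theorem~\ref{th:defect}.
After a remark on the class of competing estimators, Part 2 derives the variance formula, Theorem~\ref{th:var}.
A calculus inequality and some moment estimates are proved in two Appendices.

\section*{Notation}

As in \cite{Bra26}, $M=\Card S$, $V=\sum_{i\in S}p_i$, and $\Phi_k$ is the number of points drawn exactly $k$ times.
The number of repeated draws is $R=N-M$.
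We write $\E$ for expectation, $\Char$ for an indicator, and $\osc f=\sup f-\inf f$.
The letter $C$ and the constants implied by $O(\cdot)$ denote absolute constants.

For a finite set $S$, let $F_n(S)$ be the sum of $p_{i_1}\cdots p_{i_n}$ over all sequences whose set of entries is exactly $S$.
The probability of sampling the set $S$ is $F_N(S)/Z^N$, and
\begin{equation}\label{eq:gf}
  \sum_nF_n(S)\frac{t^n}{n!}=\prod_{i\in S}(e^{tp_i}-1)\;.
\end{equation}
For the sampled set and $n\geq M$ put
\[
  \ell_n=\frac{nF_{n-1}(S)}{F_n(S)}\;,\qquad
  Z_*=\frac N{\ell_N}=\frac{F_N(S)}{F_{N-1}(S)}\;,\qquad
  \hat f_*=\frac1N\sum_{i\in S}v_if_i\;.
\]
Here $\ell_M=0$, so $1/Z_*=0$ when $R=0$.

The zero-truncated Poisson distribution is $\Pi_x(k)=x^k/(k!\,(e^x-1))$ for $k\geq1$.
Three functions of it recur:
\[
  \beta(x)=\Pi_x(1)=\frac x{e^x-1}\;,\qquad
  m(x)=\sum_kk\,\Pi_x(k)=x+\beta(x)\;,\qquad
  \gamma(x)=\sum_k\frac{\Pi_x(k)}{k+1}=\frac{1-\beta(x)}x\;.
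\]
They are extended continuously to $x=0$.
The Langevin function $L(u)=\coth u-1/u$ is increasing and concave for $u\geq0$, with $L(0)=0$ and $L(u)\leq u/3$.
We have
\[
  \gamma(x)=\tfrac12\bigl(1-L(x/2)\bigr)\;,\qquad
  m(x)=1+\tfrac x2\bigl(1+L(x/2)\bigr)\;,\qquad
  m'=m\gamma\;,\qquad \beta'=-\beta(1-\gamma)\;,
\]
and $m''(2u)=(u\coth u-1)/(2\sinh^2u)$.
Thus $\gamma$ is decreasing and convex, $m$ is convex with $\frac12\leq m'\leq1$, and $xm''(x)$ is bounded.
Note that $\kappa=\beta(2)=L(1)$.

\section*{Part 1: Weights}

The first Section of this Part concerns expectations.
The later Sections concern a single sample: their statements hold for every nonempty finite set $S$ of positive masses and every $N>M$.

\section*{Uniqueness of the Rao-Blackwellized estimator}

An estimator is a function of the sampled sequence and its revealed masses.
It may also depend on $D$, $N$ and $f$.
We call it \emph{model-free unbiased} for a quantity $\theta(p)$ if its expectation is $\theta(p)$ for every $p:D\to[0,\infty)$ with $0<Z<\infty$.

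\begin{theorem}\label{th:best}
All model-free unbiased estimators of a given quantity have the same conditional expectation given $S$.
This conditional expectation has the least risk among them, at every $p$ and for every convex loss.
For $\bar f$ with $f$ bounded it is $\hat f_*$, and for $1/Z$ it is $1/Z_*$.
\end{theorem}

\begin{proof}
This is the Lehmann--Scheff\'e argument, with completeness obtained by varying the support.
Given $S=B$, a sequence has probability $p_{i_1}\cdots p_{i_N}/F_N(B)$.
This depends only on the masses in $B$, so a conditional expectation given $S$ is again an estimator.

Fix $p$, let $T$ be the difference of two model-free unbiased estimators, and put $h(B)=\E(T\mid S=B)$.
Let $A$ be a nonempty finite subset of the support of $p$.
Setting $p$ to zero outside $A$ does not change $h(B)$ for $B\subseteq A$.
Unbiasedness for that restricted mass function gives
\[
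  \sum_{B\subseteq A,\ 1\leq\Card B\leq N}h(B)F_N(B)=0\;.
\]
By induction on $\Card A$, $h(A)=0$ whenever $\Card A\leq N$.
Jensen's inequality gives the statement about risk.

The sample mean is unbiased for $\bar f$, and its conditional expectation is $\hat f_*$.
Finally, $F_{N-1}(B)>0$ implies $F_N(B)>0$, so $\E(1/Z_*)=Z^{-N}\sum_BF_{N-1}(B)=1/Z$.
\end{proof}

The Good-Turing estimate of $1/Z$, namely $(1-\Phi_1/N)/V$, belongs to this class.
By exchangeability its expectation is that of $V^{-1}\Char(\textrm{the last draw is a repeat})$.
On that event $V$ equals the mass $V'$ seen in the first $N-1$ draws, and given those draws the event has probability $V'/Z$.
The collision estimator $\binom N2^{-1}\sum_{i\in S}\binom{c_i}2/p_i$ is also model-free unbiased for $1/Z$ \cite[Lemma 3]{BT21}.
So these two estimators have the same Rao-Blackwellization $1/Z_*$, which is at least as good as either on every instance.

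\section*{Conditional distribution of the counts}

Fix $S$ and $t>0$, and take independent variables with distributions $\Pi_{tp_i}$ for $i\in S$.
Conditioned on their sum being $n$, they are distributed as the counts of $n$ draws given $S$.
Let $a_n$ be the probability that the sum is $n$.
By Eq.~\ref{eq:gf},
\begin{equation}\label{eq:ratio}
  a_{n-1}/a_n=\ell_n/t\;.
\end{equation}

Now fix $i\in S$, and let $b_n$ be the probability that the other variables sum to $n$ (a unit mass at $0$ if $M=1$).
The sequence $b$ is a convolution of log-concave sequences.
It is therefore log-concave, its support is an interval, and it is unimodal.
The conditional distribution of $c_i$ for $n$ draws is
\[
  P_n(k)=\Pi_{tp_i}(k)\,b_{n-k}/a_n\;.
\]
We write $v_i(n)$ for its mean, so that $v_i=v_i(N)$ and $\sum_iv_i(n)=n$.
Since $k\Pi_x(k)=x\Pi_x(k-1)$ for $k\geq2$,
\begin{equation}\label{eq:rec}
  kP_N(k)=\ell_Np_i\,P_{N-1}(k-1)\qquad(k\geq2)\;.
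\end{equation}
Summing this as it stands, and again after division by $k$, gives
\begin{equation}\label{eq:two}
  v_i=\ell_Np_i+P_N(1)\;,\qquad
  P_N(1)=1-\ell_Np_i\sum_k\frac{P_{N-1}(k)}{k+1}\;.
\end{equation}

\section*{Interlacing of the weights}

The terms of Eq.~\ref{eq:sc} are $m(tp_i)$ with $t=N/Z'$.
Every exact weight lies between two weights of this form.

\begin{theorem}\label{th:inter}
If $R\geq1$, then for all $i\in S$
\[
  m(\ell_{N-1}p_i)\leq v_i\leq m(\ell_Np_i)\;,
\]
and $(1-1/R)\ell_N\leq\ell_{N-1}\leq\ell_N$.
\end{theorem}

\begin{proof}
Put $x=tp_i$ and $\Pi=\Pi_x$.
Taylor's formula gives $\sum_{l>k}\Pi(l)=x\Pi(k)\int_0^1(1-s)^ke^{xs}\,\d s$, and $\beta(x)\int_0^1e^{xs}\,\d s=1$.
Hence for $k\geq1$
\[
  \sum_{l>k}(l-m(x))\Pi(l)=x\Pi(k)-\beta(x)\sum_{l>k}\Pi(l)=\Pi(k)\omega(k)\;,\qquad
  \omega(k)=x\beta(x)\int_0^1\bigl(1-(1-s)^k\bigr)e^{xs}\,\d s\;.
\]
The integral shows that $\omega(k)$ is positive and increasing and that $\omega(k)/k$ is decreasing.
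Summation by parts gives
\begin{equation}\label{eq:parts}
  a_N\bigl(v_i-m(x)\bigr)=\sum_{k\geq1}\Pi(k)\omega(k)d_k\;,\qquad d_k=b_{N-1-k}-b_{N-k}\;.
\end{equation}
As $b$ is unimodal, there is $k_0\geq1$ such that $d_k\geq0$ for $1\leq k<k_0$ and $d_k\leq0$ for $k\geq k_0$.

For the upper bound take $t=\ell_N$.
The sum in Eq.~\ref{eq:parts} is at most $\omega(k_0)\sum_k\Pi(k)d_k=\omega(k_0)(a_{N-1}-a_N)$.
This vanishes by Eq.~\ref{eq:ratio}.

For $R=1$ the lower bound says $1\leq v_i$.
For $R\geq2$ take $t=\ell_{N-1}$.
Then
\[
  \sum_{k\geq2}k\Pi(k)d_k=x(a_{N-2}-a_{N-1})=0\;.
\]
If $d_1$ were negative, all $d_k$ would be nonpositive, and so $d_k=0$ for $k\geq2$.
That would give $b_n=0$ for $n\leq N-2$, contradicting $a_{N-1}>0$.
So $d_1\geq0$, and the sum in Eq.~\ref{eq:parts} is at least
\[
  \frac{\omega(k_0)}{k_0}\sum_{k\geq1}k\Pi(k)d_k=\frac{\omega(k_0)}{k_0}\Pi(1)d_1\geq0\;.
\]

The two bounds imply $\ell_{N-1}\leq\ell_N$.
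For the remaining inequality let $Y=\sum_{i\in S}p_iU_i$, with the $U_i$ independent and uniform on $[0,1]$.
The product in Eq.~\ref{eq:gf} equals $t^M\E(e^{tY})\prod_{i\in S}p_i$, so $\ell_{M+r}=r\E(Y^{r-1})/\E(Y^r)$ for $r\geq1$.
By the Cauchy--Schwarz inequality $\ell_{M+r}/r$ is nonincreasing in $r$.
\end{proof}

\section*{The self-consistency defect}

The gaps in the upper bound of Theorem~\ref{th:inter} have a bounded sum.

\begin{theorem}\label{th:defect}
If $R\geq1$, then
\[
  N\leq\sum_{i\in S}\frac{Np_i/Z_*}{1-e^{-Np_i/Z_*}}\leq N+\frac2{e^2-1}\;.
\]
For no $N\geq2$ can the constant be lowered.
\end{theorem}

The proof compares $N$ draws with $N-1$ draws on the same set $S$.
Each point is charged in proportion to its share of the one additional draw.
We use the following inequality, which is proved in the first Appendix:
\begin{equation}\label{eq:calc}
  \min\bigl\{\beta(x),\;x(\gamma(\xi)-\gamma(x))\bigr\}\leq\frac\kappa{1+\kappa}\bigl(m(x)-m(\xi)\bigr)\qquad(0\leq\xi\leq x)\;.
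\end{equation}

\begin{proof}
Write the sum as $\sum_im(\ell_Np_i)=N+\Delta$.
Theorem~\ref{th:inter} gives $\Delta\geq0$.

Fix $i$, put $x=\ell_Np_i$, and define $\xi\geq0$ by $m(\xi)=v_i(N-1)$.
If $R=1$ then $\xi=0$.
Otherwise Theorem~\ref{th:inter} for $N-1$ draws gives $\xi\leq\ell_{N-1}p_i$.
In both cases $\xi\leq x$.
We claim that
\begin{equation}\label{eq:cx}
  \sum_k\frac{P_{N-1}(k)}{k+1}\leq\gamma(\xi)\;.
\end{equation}
If $\xi=0$ both sides equal $\frac12$.
If $\xi>0$ we use the argument of relative log-concavity \cite{Whi85}.
The ratio $P_{N-1}/\Pi_\xi$ is log-concave, so the integers where it exceeds $1$ form a finite interval $[k_1,k_2]$.
Let $h$ be the affine function that agrees with $1/(k+1)$ at $k_1-\frac12$ and $k_2+\frac12$.
By convexity, for all $k\geq1$,
\[
  \bigl(P_{N-1}(k)-\Pi_\xi(k)\bigr)\Bigl(\frac1{k+1}-h(k)\Bigr)\leq0\;.
\]
The two distributions have the same mean, so $h$ drops out of the sum over $k$.
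This proves Eq.~\ref{eq:cx}.

By Eqs.~\ref{eq:two} and \ref{eq:cx}, $P_N(1)\geq\max\{0,1-x\gamma(\xi)\}$.
Since $\beta(x)=1-x\gamma(x)$, Eq.~\ref{eq:calc} yields
\[
  m(x)-v_i=\beta(x)-P_N(1)\leq\frac\kappa{1+\kappa}\bigl(m(x)-v_i(N-1)\bigr)\;.
\]
Summing over $i$ gives $\Delta\leq\frac\kappa{1+\kappa}(\Delta+1)$, that is, $\Delta\leq\kappa$.

For sharpness take $R=1$, so that $\ell_N=1/\E(Y)=2/V$.
Let all masses but one tend to zero.
The sum tends to $m(2)+M-1=N+\kappa$.
\end{proof}

\section*{Application to the self-consistent estimators}

Assume $R\geq1$.
Let $Z_P=N/t_P$ be the solution of Eq.~\ref{eq:sc}, with weights $v_i^P=m(t_Pp_i)$.
For the fixed-$N$ form of inverse probability weighting, $m$ is replaced by
\[
  m_N(x)=\frac x{1-(1-x/N)^N}=\frac N{\sum_{k=0}^{N-1}(1-x/N)^k}\qquad(0<x\leq N)\;.
\]
This function increases from $1$ and satisfies $m_N(x)\geq x$.
So $\sum_{i\in S}m_N(tp_i)=N$ has a unique root $t_F$ in $(0,N/V]$.
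Put $Z_F=N/t_F$ and $v_i^F=m_N(t_Fp_i)$.
The averages $\hat f_P$ and $\hat f_F$ are defined like $\hat f_*$, using these weights.
When $R=0$ we set $t_P=t_F=0$; all weights are then $1$ and the three averages coincide.

The other two self-consistent estimators of \cite{Bra26} solve
\begin{equation}\label{eq:others}
  \frac V{Z'}=\frac1N\sum_{i\in S}v_i\pi_i(Z')\qquad\textrm{or}\qquad
  \frac M{Z'}=\frac1N\sum_{i\in S}v_i\frac{\pi_i(Z')}{p_i}\;.
\end{equation}
Here $\pi_i(Z')$ is $1-e^{-Np_i/Z'}$ or, for $Z'\geq\max_{i\in S}p_i$, $1-(1-p_i/Z')^N$.

\begin{corollary}\label{co:sc}
For every sample and every bounded $f$,
\begin{equation}\label{eq:avg}
  |\hat f_P-\hat f_*|\leq\frac{\kappa\osc f}N\;,\qquad|\hat f_F-\hat f_*|\leq\frac{\osc f}N\;.
\end{equation}
If $R\geq1$, then
\[
  Z_*\leq Z_P\leq\Bigl(1+\frac\kappa R\Bigr)Z_*\;,\qquad\frac R{R+1}Z_*\leq Z_F\leq Z_P\;,
\]
and every finite positive solution $Z'$ of either equation in Eq.~\ref{eq:others} satisfies $(1-2/N)Z_*\leq Z'$ and $(1-1/R)Z'\leq Z_*$.
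\end{corollary}

\begin{proof}
Let $R\geq1$ and $\Psi(t)=\sum_{i\in S}(m(tp_i)-1)$.
This function is increasing and convex with $\Psi(0)=0$, so $\Psi(t)/t$ is nondecreasing.
We have $\Psi(t_P)=R\leq\Psi(\ell_N)\leq R+\kappa$, and hence $t_P\leq\ell_N\leq(1+\kappa/R)t_P$.
It follows that
\[
  \sum_i(v_i^P-v_i)_+\leq\sum_i\bigl(m(\ell_Np_i)-v_i\bigr)\leq\kappa\;.
\]
Both weight vectors sum to $N$, which gives the bound for $\hat f_P$.

For $0<x<N$ put $y=-N\log(1-x/N)$, so that $x\leq y\leq x/(1-x/N)$.
Then
\begin{equation}\label{eq:mN}
  0\leq m(x)-m_N(x)=1-\frac xy-x\bigl(\gamma(x)-\gamma(y)\bigr)\leq\frac xN\;,
\end{equation}
and the bounds extend to $x=N$ by continuity.
Since $t_FV\leq N$, this gives $R\leq\Psi(t_F)\leq R+1$, and so $t_P\leq t_F\leq(1+1/R)t_P$.
With $t=\max\{t_F,\ell_N\}$, both $v_i$ and $v_i^F$ are at most $m(tp_i)$, and $\sum_im(tp_i)\leq N+1$.
The bound for $\hat f_F$ follows as before.

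With $t=N/Z'$, each equation in Eq.~\ref{eq:others} says that a combination of the numbers $v_i-m(tp_i)$, or of the numbers $v_i-m_N(tp_i)$, vanishes, and its coefficients are positive.
By Theorem~\ref{th:inter} all these numbers are positive if $t<\ell_{N-1}$.
They are all negative if $(1-2/N)t>\ell_N$, because of Eq.~\ref{eq:mN} and
\[
  m(tp_i)-tp_i/N\geq m(\ell_Np_i)+\tfrac12(t-\ell_N)p_i-tp_i/N>v_i\;.\qedhere
\]
\end{proof}

\section*{Occupancy numbers}

The Good-Turing calculations of \cite{Bra26} replace $\E(\Phi_k\mid S)$ by $\sum_{i\in S}\Pi_{t_Pp_i}(k)$.
The error is bounded even after summation over $k$.

\begin{theorem}\label{th:occ}
If $R\geq1$, then
\[
  \sum_{k\geq1}\Bigl|\E(\Phi_k\mid S)-\sum_{i\in S}\Pi_{t_Pp_i}(k)\Bigr|\leq2(1+\kappa)\;.
\]
\end{theorem}

\begin{proof}
We use Stein's method for birth and death processes \cite{BX01}.
Fix $i$, and put $x=\ell_Np_i$ and $\Pi=\Pi_x$.
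Log-concavity of $b$ means that $P_N$ dominates $P_{N-1}$ in likelihood ratio.
So the tail differences $\delta_k=\sum_{n\geq k}(P_N(n)-P_{N-1}(n))$ are nonnegative, and their sum is $v_i(N)-v_i(N-1)$.

For a fixed $l\geq1$ define
\[
  G(k)=-\frac{\Pi(l)}{\Pi(k)}\sum_{n\leq k}\Pi(n)\quad(1\leq k<l)\;,\qquad
  G(k)=\frac{\Pi(l)}{\Pi(k)}\sum_{n>k}\Pi(n)\quad(k\geq l)\;,
\]
and $G(0)=0$.
Then $G(k)-(k/x)G(k-1)=\Char(k=l)-\Pi(l)$ for $k\geq1$.
Averaging over $P_N$ and using Eq.~\ref{eq:rec} gives
\[
  P_N(l)-\Pi(l)=\sum_k\bigl(P_N(k)-P_{N-1}(k)\bigr)G(k)=\sum_{k\geq2}\delta_k\bigl(G(k)-G(k-1)\bigr)\;.
\]
By log-concavity, $\sum_{n\leq k}\Pi(n)/\Pi(k)$ increases in $k$ and $\sum_{n>k}\Pi(n)/\Pi(k)$ decreases.
So only the increment at $k=l$ can be positive, and it is at most $\sum_{n>l}\Pi(n)+\sum_{n\leq l}\Pi(n)=1$.
Therefore $P_N(l)-\Pi(l)\leq\delta_l$, and the total variation distance between $P_N$ and $\Pi$ is at most $v_i(N)-v_i(N-1)$.
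These bounds sum to $1$ over $i$.

The distributions $\Pi_{\ell_Np_i}$ and $\Pi_{t_Pp_i}$ are also ordered in likelihood ratio.
Their total variation distance is one of their tail differences, so it is at most the difference of their means.
By Theorem~\ref{th:defect} these differences sum to at most $\kappa$.
The triangle inequality finishes the proof.
\end{proof}

\section*{Closing remarks for Part 1}

All three self-consistent estimators of $Z$, in either form, agree with $Z_*$ to relative order $1/R$ as the number of repeats grows.

The order $1/N$ in the bound for $\hat f_P$ cannot be improved.
Take $R=1$, with $p_1=V/2$ and the other masses equal.
Then $v_1=\frac32$.
As $N\to\infty$, $v_1^P$ tends to $m(x)$, where $m(x)-1+x/2=1$.
This limit exceeds $\frac32$ because $m(x)-1>x/2$.
Sharpness of the constant $\kappa$ itself is claimed only in Theorem~\ref{th:defect}.

\section*{Intermezzo: The role of the unknown support}

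It is observed in \cite{Bra26} that sufficiency has no content when $p$ is completely specified, and a parametric model is introduced to give it one.
Theorem~\ref{th:best} instead treats all of $p$ as the parameter.
This describes a general-purpose Monte Carlo code, which has to be unbiased on whatever input it receives, including inputs with forbidden states.

The proof uses those inputs.
An estimator that is told $Z$, or the sum of some function over the support of $p$ as the harmonic mean estimator requires, lies outside the class.
For the same reason there is no conflict with Godambe's nonexistence theorem for best estimators in survey sampling \cite{God55}, where the sampling probabilities are fixed and known.

\section*{Part 2: Variances}

Theorem~\ref{th:best} identifies the best unbiased estimator of an average but does not say how good it is.
The weights $v_i$ depend on all of $S$ in a complicated way.
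By Part 1 they may be replaced, at bounded cost, by weights that depend on $S$ through the single number $t_P$.
This makes the variance accessible.

\section*{The least attainable variance}

Discard the points of mass zero and put
\[
  x_i=\frac{Np_i}Z\;,\qquad w_i=\frac{x_i^2}{e^{x_i}-1}\;,\qquad j_i=x_i-w_i=x_i^2\gamma(x_i)\;,\qquad J=\sum_{i\in D}j_i\;.
\]
Define
\begin{equation}\label{eq:Q}
  Q=\sum_{i\in D}w_i(f_i-\bar f)^2+\frac1J\Bigl(\sum_{i\in D}w_i(f_i-\bar f)\Bigr)^2\;.
\end{equation}

\begin{theorem}\label{th:var}
There is an absolute constant $C$ such that for all $D$ and $p$, all $N\geq2$ and all bounded $f$,
\[
  \Bigl|\Var(\hat f_*)-\frac Q{N^2}\Bigr|\leq\frac{C(\osc f)^2}{N^2}\;.
\]
The estimator $\hat f_P$ has absolute bias at most $\kappa\osc f/N$, and its root mean square error is within the same amount of $\Var(\hat f_*)^{1/2}$.
The same holds for $\hat f_F$ with $1$ in place of $\kappa$.
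\end{theorem}

\begin{proof}
The statements about $\hat f_P$ and $\hat f_F$ follow from Eq.~\ref{eq:avg}.
For the first statement we may assume $\osc f=1$.
Put $u_i=f_i-J^{-1}\sum_kj_kf_k$, so that $|u_i|\leq1$ and $\sum_ij_iu_i=0$.
Consider
\[
  T_0=\sum_{i\in S}c_iu_i\;,\qquad T_*=\sum_{i\in S}v_iu_i\;,\qquad
  T_P=\sum_{i\in S}v_i^Pu_i\;,\qquad T_Z=\sum_{i\in S}m(x_i)u_i\;.
\]
The last of these uses the true $Z$.
We have $\Var(T_*)=N^2\Var(\hat f_*)$ and $\Var(T_0)=\sum_ix_i(f_i-\bar f)^2$.
Since $\sum_ij_i(f_i-\bar f)=-\sum_iw_i(f_i-\bar f)$, expanding the square gives
\begin{equation}\label{eq:Q2}
  Q=\Var(T_0)-\sum_ij_iu_i^2\;.
\end{equation}
Now $T_*=\E(T_0\mid S)$, and $T_Z$ is a function of $S$.
Therefore
\[
  \E(T_0-T_Z)^2=\Var(T_0)-\Var(T_*)+\E(T_*-T_Z)^2\;.
\]
The second Appendix shows that
\begin{equation}\label{eq:second}
  \E(T_0-T_Z)^2=\sum_ij_iu_i^2+O(1)\;.
\end{equation}
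Together these give $\Var(T_*)-Q=\E(T_*-T_Z)^2+O(1)$.
By Eq.~\ref{eq:avg}, $|T_*-T_P|\leq\kappa$.
It remains to prove that $\E(T_P-T_Z)^2=O(1)$.

For a function $h$ with $|h_i|\leq1$ put
\[
  B=N-\sum_{i\in S}m(x_i)\;,\qquad K(h)=\sum_{i\in S}h_ix_im'(x_i)\;.
\]
The second Appendix also shows that
\begin{equation}\label{eq:fourth}
  \E(B^4)\leq C(1+J)^2\;,\qquad\E\Bigl(K(h)-\sum_{i\in D}j_ih_i\Bigr)^4\leq C(1+J)^2\;.
\end{equation}
Write $t_P=(1+\eta)N/Z$, with $\eta\geq-1$.
The differences $m((1+\eta)x_i)-m(x_i)$ have a common sign, and their sum over $S$ is $B$.
Hence
\begin{equation}\label{eq:crude}
  |T_P-T_Z|\leq|B|\;,\qquad|\eta|\sum_{i\in S}x_i\leq2|B|\;.
\end{equation}
If $J\leq1$, the first bound and Eq.~\ref{eq:fourth} suffice.

Let $J>1$.
For all $x>0$,
\[
  \bigl|m((1+\eta)x)-m(x)-\eta xm'(x)\bigr|\leq C\eta^2x\;.
\]
For $\eta\geq-\frac12$ this follows from Taylor's formula, because $xm''(x)$ is bounded.
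For $\eta<-\frac12$ it follows from $\frac12\leq m'\leq1$.
Using Eq.~\ref{eq:crude} and $\sum_{i\in S}x_i\geq K(1)$, we obtain
\[
  |T_P-T_Z|\leq|\eta|\,|K(u)|+C\eta^2\sum_{i\in S}x_i\leq C\,\frac{|B|\,|K(u)|+B^2}{K(1)}\;.
\]
By Eq.~\ref{eq:fourth}, both $B$ and $K(u)$ have fourth moment $O(J^2)$.
So the event $K(1)\geq J/2$ contributes $O(1)$ to $\E(T_P-T_Z)^2$.
The complementary event has probability $O(J^{-2})$, by Eq.~\ref{eq:fourth} and Markov's inequality.
By Eq.~\ref{eq:crude} and the Cauchy--Schwarz inequality it contributes at most $\E(B^4)^{1/2}\,O(J^{-1})=O(1)$.
\end{proof}

\section*{Special cases}

Since $\Var(T_0)\leq\sum_ix_iu_i^2$, Eq.~\ref{eq:Q2} gives $Q\leq(\osc f)^2\sum_iw_i$.
For fixed $p$, the quantity $N^{-1}\sum_iw_i=\sum_i(p_i/Z)\beta(x_i)$ tends to zero as $N\to\infty$, by dominated convergence.
So for every discrete distribution and every bounded $f$, the estimators $\hat f_*$, $\hat f_P$ and $\hat f_F$ have mean square error $o(1/N)$.

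For equal masses on $n$ points the second term of Eq.~\ref{eq:Q} vanishes.
Then $Q/N^2$ is the plain Monte Carlo variance multiplied by $\beta(N/n)$.

In general the second term can dominate.
Let $f$ be the indicator of one point of probability $q\in(0,1)$, and spread the remaining mass over points with $x_i\to0$ uniformly.
As $N\to\infty$ the two terms are asymptotic to $Nq^2(1-q)$ and $Nq(1-q)^2$.
Their sum is the Monte Carlo value $Nq(1-q)$.
Thus the revealed masses bring no first-order gain here, although with $Z$ known a single visit to the point would determine $\bar f$.

\section*{Closing remarks on Part 2}

Theorem~\ref{th:var} supplies the comparison sought in \cite{Bra25}, with the estimation of $Z$ included.
The root mean square error of $\hat f_F$ never exceeds that of plain Monte Carlo by more than $\osc f/N$.
The same is true with any model-free unbiased estimator in place of plain Monte Carlo.

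Along any sequence of problems with $Q/(\osc f)^2\to\infty$, all three estimators have mean square error asymptotic to $Q/N^2$.
When that ratio stays bounded, all three have root mean square error $O(\osc f/N)$, and our results do not rank them.
We have not computed the constant $C$.

\section*{Conclusions}

Part 1 showed that, for independent sampling with revealed masses and unknown support, exact Rao-Blackwellization gives the best unbiased estimators of bounded averages and of $1/Z$.
It also showed that Eq.~\ref{eq:sc} reproduces the exact weights to within $2/(e^2-1)$ of one draw.
For an average, the exact computation therefore secures zero bias, but it cannot move the estimate by more than $\kappa\osc f/N$.
Part 2 determined the least variance of a model-free unbiased average up to $O((\osc f)^2/N^2)$.

Dependent draws from a Markov chain are not covered.
Neither is the case of a known auxiliary total, which arises for the mixtures anchored at both ends in \cite{Bra26}.

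\section*{Appendix: An inequality for the truncated Poisson distribution}

We prove Eq.~\ref{eq:calc}.
The case $\xi=x$ is trivial.
For fixed $x$ and $0\leq\xi<x$ put
\[
  \rho(\xi)=\frac{x(\gamma(\xi)-\gamma(x))}{m(x)-m(\xi)}\;.
\]
Divide numerator and denominator by $x-\xi$.
By convexity of $\gamma$ and of $m$, the numerator is then nonincreasing in $\xi$ and the denominator is nondecreasing.
So $\rho$ is nonincreasing.
If $x\leq2$, then
\[
  \rho(\xi)\leq\rho(0)=\frac{L(x/2)}{1+L(x/2)}\leq\frac\kappa{1+\kappa}\;,
\]
as required.

Let $x>2$.
Since $\gamma(x)<1/x<\gamma(0)$, there is a unique $\tau=\tau(x)$ in $(0,x)$ with $\gamma(\tau)=1/x$.
At $\xi=\tau$ the two entries of the minimum in Eq.~\ref{eq:calc} coincide.
Use the first entry for $\xi\leq\tau$ and the second for $\xi\geq\tau$.
The minimum divided by $m(x)-m(\xi)$ is then at most
\[
  \rho(\tau)=\frac{\beta(x)}{\beta(x)+y}\;,\qquad y=y(x)=x-m(\tau)\;.
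\]
So we must show that $y(x)/\beta(x)\geq1/\kappa$.

The definition of $\tau$ reads $\tau=x(1-\beta(\tau))$, and so $y=(x-1)\beta(\tau)$.
As $x\downarrow2$ we have $\tau\to0$ and $y/\beta(x)\to1/\kappa$.
For $x\geq4.2$ we have $y/\beta(x)\geq3.2>(e^2-1)/2=1/\kappa$.
It therefore suffices to show that $y/\beta(x)$ has positive derivative at any $x\in(2,4.2]$ where it is below $1/\kappa$.

Differentiating $\tau=x(1-\beta(\tau))$ and using $\beta'(\tau)=-\beta(\tau)(1-1/x)$ gives $(1-y)\tau'=1-y/(x-1)$.
Hence
\[
  \frac{y'}y=\frac1{x-1}-\frac{x-1}x\,\tau'=\frac1{x(x-1)}-\frac{x-2}{x(1-y)}\;.
\]
Also $-\beta'(x)/\beta(x)=1-\gamma(x)\geq1-1/x$.
With $z=x-2\in(0,2.2]$ this yields
\begin{equation}\label{eq:ode}
  x\,\frac{\d}{\d x}\log\frac y{\beta(x)}\geq1+z+\frac1{1+z}-\frac z{1-y}\;.
\end{equation}
On $[2,\infty)$ we have $1-\gamma\geq(1+\kappa)/2>\frac58$.
So $y<\beta(x)/\kappa=\beta(x)/\beta(2)$ implies $y<e^{-5z/8}$.
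Using $m(s)\leq1+s/2+s^2/12$, we get
\[
  \frac z{1-y}\leq\frac85\,m\Bigl(\frac{5z}8\Bigr)\leq\frac85+\frac z2+\frac{5z^2}{96}<1.86+\frac z2\;.
\]
On the other hand $(1+z)/2+1/(1+z)\geq\sqrt2$, so
\[
  1+z+\frac1{1+z}\geq\frac12+\sqrt2+\frac z2>1.91+\frac z2\;.
\]
The right side of Eq.~\ref{eq:ode} is therefore positive, which completes the proof.

\section*{Appendix: Moments of the multinomial counts}

We prove Eqs.~\ref{eq:second} and \ref{eq:fourth}.
Put $q_i=p_i/Z$ and $m_i=m(x_i)$, and note that $m_i\leq1+x_i$.
For $0\leq q\leq1$ and $x=Nq$,
\[
  0\leq e^{-x}-(1-q)^N\leq\tfrac e2\,qxe^{-x}\;,\qquad
  0\leq(1-q)^{N-1}-(1-q)^N\leq e\,qe^{-x}\;,\qquad
  (1-q)^{N-2}\leq e^{2-x}\;.
\]
So replacing $(1-q_i)^N$ or $(1-q_i)^{N-1}$ by $e^{-x_i}$ costs $O(q_i)$ in any term whose other factors are bounded by a fixed power of $1+x_i$.
Such errors sum to $O(1)$.
In each random sum below, the absolute values of the terms add up to at most $3N$.
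Infinite $D$ is therefore covered by dominated convergence.

\subsection*{Second moments}

Let $Y_i=c_i-m_i\Char(c_i\geq1)$, so that $T_0-T_Z=\sum_iu_iY_i$ and $B=\sum_iY_i$.
Put $s_i=(1-q_i)^N$.
From $m_i(1-e^{-x_i})=x_i$ and $m_ix_ie^{-x_i}=w_i$ we find
\[
  \E(Y_i)=O(q_i)\;,\qquad
  \Var(Y_i)=x_i(1-q_i)-2m_ix_is_i+m_i^2s_i(1-s_i)=j_i-\frac{x_i^2}N+O(q_i)\;.
\]
In the last expression $x_i^2$ may be replaced by $j_i^2$, because $x_i^2-j_i^2=w_i(x_i+j_i)=O(x_i)$.

For $i\neq k$ we have $\Cov(c_i,c_k)=-Nq_iq_k$ and $\Cov(c_i,\Char(c_k=0))=Nq_iq_k(1-q_k)^{N-1}$.
With $r=(1-q_i)(1-q_k)$, Taylor's formula gives
\[
  \Cov\bigl(\Char(c_i=0),\Char(c_k=0)\bigr)=(r-q_iq_k)^N-r^N=-Nq_iq_kr^{N-1}+O\bigl(N^2q_i^2q_k^2r^{N-2}\bigr)\;.
\]
After multiplication by $m_im_k$ the remainder is $O(q_iq_k)$.
The main terms factor:
\[
  \Cov(Y_i,Y_k)=-\frac{x_ix_k}N\bigl(1-m_i(1-q_i)^{N-1}\bigr)\bigl(1-m_k(1-q_k)^{N-1}\bigr)+O(q_iq_k)=-\frac{j_ij_k}N+O(q_iq_k)\;.
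\]
Summing, and using $|u_i|\leq1$,
\[
  \E\Bigl(\sum_iu_iY_i\Bigr)^2=\sum_ij_iu_i^2-\frac1N\Bigl(\sum_ij_iu_i\Bigr)^2+O(1)\;.
\]
The middle term vanishes by the choice of $u$, and Eq.~\ref{eq:second} follows.

\subsection*{Fourth moments}

We use two published results.
Multinomial counts are negatively associated, and so are nondecreasing functions of the separate counts \cite{JP83}.
For a finite sum of negatively associated variables, the expectation of a convex function is at most its value for independent variables with the same marginals \cite[Theorem 1]{Sha00}.
Thus, if each $\phi_i$ is a nondecreasing function of $c_i$,
\begin{equation}\label{eq:ros}
  \E\Bigl(\sum_i(\phi_i-\E\phi_i)\Bigr)^4\leq\sum_i\E(\phi_i-\E\phi_i)^4+3\Bigl(\sum_i\Var\phi_i\Bigr)^2\;.
\end{equation}
Note that $j_i$ is comparable to $\min\{x_i,x_i^2\}$.
Two kinds of functions are needed.

First let $\phi_i=\alpha_i\Char(c_i\geq1)$ with $0\leq\alpha_i\leq x_i$.
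Its variance and its fourth central moment are at most $(x_i^2+x_i^4)x_ie^{-x_i}=O(j_i)$.

Next let $\phi_i=(c_i-1)_+$.
If $x_i\leq1$, then $\E\phi_i^2\leq\E\phi_i^4\leq\sum_{k\geq2}k^4x_i^k/k!=O(j_i)$.
If $x_i>1$, then $\phi_i$ differs from the binomial variable $c_i$ by at most $1$.
Its variance is then $O(x_i)=O(j_i)$, and its fourth central moment is $O(j_i^2)$.

For both kinds the right side of Eq.~\ref{eq:ros} is $O(J+J^2)$.
Now
\[
  B=\sum_i(c_i-1)_+-\sum_i(m_i-1)\Char(c_i\geq1)
\]
is a difference of two such sums.
So is $K(h)$, after splitting $h$ into its positive and negative parts.
Finally, $\E(B)=\sum_i\E(Y_i)=O(1)$.
Also $\E K(h)=\sum_ij_ih_i+O(1)$, because $xm'(x)(1-e^{-x})=x^2\gamma(x)$.
This proves Eq.~\ref{eq:fourth}.

\end{document}
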